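# Noiseless Second-order Dynamics Track the Gibbs Measure and Converge Globally in High-dimensional Two-layer Networks of Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

With Brownian noise on the velocities, the heavy ball method drives a wide two-layer network to a Gibbs distribution of nearly optimal risk. Krichene, Caluya and Halder asked whether the noise can be removed. We show that it can when the input dimension is large. The weights are kept in a box by elastic reflection. They start uniformly distributed, with Gaussian velocities, and then evolve deterministically. Under weak damping, constant or of Nesterov type, the law of the network stays close, in relative entropy per neuron, to the Gibbs measure at a decreasing temperature. For data of bounded effective dimension, the final risk is therefore close to the global infimum. The conditions on damping and dimension are explicit and depend neither on the width nor on the data distribution, so the results hold from a single neuron up to the mean field limit. We assume neither homogeneity nor convergence of the trajectory. Gradient flow can fail on the same problems.

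## 1 Introduction

Outside the kernel regime, the most general guarantees for training two-layer networks rely on injected noise. For first-order dynamics they go back to Mei, Montanari and Nguyen [17]. Krichene, Caluya and Halder [15] treated the heavy ball method with Brownian noise on the velocities. They showed that its mean field limit converges to a Gibbs distribution whose risk is nearly optimal at low temperature, and they left the noiseless case open. The noisy theory has since become quantitative. Chen, Lin, Ren and Wang [5] obtained exponential rates uniformly in the width, and Monmarché [18] obtained accelerated rates under displacement convexity.

Less is known without noise. The theorem of Chizat and Bach [7] on gradient flow, and its extension in [22], let neurons grow without bound along descent directions and assume that the trajectory converges. The heavy ball result of Wu, Kungurtsev and Mondelli [26], for three layers, also assumes convergence. Other analyses of momentum concern the kernel regime [25] or linear networks [27]. None of these covers general bounded neurons, the class considered in [15], for which spurious local minima persist at infinite width.

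We show that for this class the answer depends on the input dimension. In a fixed dimension, the noiseless heavy ball can stay a positive distance from the optimum however the damping is chosen. In high dimension it reproduces the equilibria of the noisy dynamics, one temperature after another, and inherits their guarantee.

### 1.1 Two-layer neural networks

A network of width $n$ has weights $\theta=(\theta_1,\dots,\theta_n)$ with $\theta_i\in[-1,1]^d$. Its output and its risk are
$$
\psi_\theta(x)=\frac1n\sum_{i=1}^n\sigma(x\theta_i),\qquad F(\theta)=\mathbb E_{(x,y)}\,\ell(\psi_\theta(x),y).
$$
Here $x$ is a $p\times d$ matrix and $\sigma:\mathbb R^p\to\mathbb R$. The usual neuron is the case $p=1$. Larger $p$ allows gated or convolutional units. The data distribution is arbitrary, so $F$ can be an empirical or a population risk. The same formulas define $F$ on all of $\mathbb R^{nd}$.

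### 1.2 Particle and distribution dynamics

With the standard scaling, the entries of $x$ have size $d^{-1/2}$, and so does the force on a single weight. Each weight therefore moves almost freely between the walls. A bounce changes the velocity of the pre-activation $x\theta_i$ by about $d^{-1/2}$, and there are about $d$ bounces per unit time. Each neuron thus carries its own heat bath, which the damping cools.

That many weakly coupled degrees of freedom produce noise and friction is the classical idea of Ford, Kac and Mazur [10] and Zwanzig [28]. Jakšić and Pillet [14] proved return to equilibrium, without a rate, for a finite system coupled to an infinite harmonic bath. Rates and mean field versions are available when the bath has a finite Markovian representation [8, 21].

Our setting differs in three ways. The bath has no such representation. It is finite, while the cooling may take arbitrarily long. Finally, the system to be equilibrated is not small, since $n$ is unbounded and the Hessian of $F$ can have full rank $nd$.

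The main new step is an entropy estimate (Lemma 4). We split the memory term of the bath into a part that depends only on future innovations and a part that depends only on innovations of the time-reversed process. The effect of each part is paid for by relative entropy, and only $O(1)$ of this is available per neuron. The marginals therefore solve the noisy equation of [15], up to an error whose total size does not grow with time.

### 1.3 Summary of contributions

Section 3 gives an exact free energy identity for the noiseless dynamics. Theorem 1 shows that the law of the network tracks the Gibbs measure, uniformly in the width. Corollary 1 identifies the law of one neuron with the Boltzmann fixed point of [15]. Theorem 2 and Corollary 2 give global convergence of the risk. Proposition 1 shows that momentum, a random initial velocity and a large dimension are all needed. Apart from the short argument of Section 3, the proofs are in the appendices.

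**Notation.** We put $N=nd$ and $\Sigma=\mathbb E[x^\top x]$. We write $H(\cdot|\cdot)$ for relative entropy and $W_2$ for the quadratic Wasserstein distance. The *entropy inequality* is
$$
\mathbb E_q\, g\le H(q|q')+\log\mathbb E_{q'}e^{g}.
$$
It becomes an equality on optimizing over either $q$ or $g$. The letter $C$ denotes constants that depend only on $p$ and on the bounds for $\sigma$, $\ell$ and their first four derivatives. Given $B\ge2$, the letter $K$ denotes constants of the form $\exp(CB^5)$. Both may change from line to line.

## 2 Noiseless second-order dynamics

### 2.1 Assumptions

The following assumptions are in force throughout.

- **(A1)** $\sigma$ is smooth, and it and each of its derivatives are bounded.
- **(A2)** On an interval containing the range of $\sigma$, the loss $\ell(\cdot,y)$ is nonnegative, convex and smooth. It and each of its derivatives are bounded there, uniformly in $y$.
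- **(A3)** The columns $x_1,\dots,x_d$ of $x$ have norm at most $d^{-1/2}$.
- **(A4)** The initial position is uniform on $[-1,1]^N$. The initial velocity is independent of it, with law $\mathcal N(0,\beta_0^{-1}I)$. The damping $\gamma_t>0$ is continuous and non-increasing, and $\int_0^\infty\gamma_t\,dt=\infty$.

Sigmoid and tanh networks with the logistic loss, or with the square loss and bounded labels, satisfy (A1) and (A2). Assumption (A3) says that bounded inputs are divided by the square root of the fan-in. It implies $\operatorname{tr}\Sigma\le1$. Assumption (A4) includes the heavy ball method, $\gamma_t\equiv\gamma$, and Nesterov's damping, $\gamma_t=3/(t+t_0)$.

### 2.2 Second-order dynamics

We study
$$
\dot\theta_t=r_t,\qquad \dot r_t=-n\nabla F(\theta_t)-\gamma_t r_t, \tag{1}
$$
where a coordinate of $r$ changes sign when the same coordinate of $\theta$ reaches $\pm1$. This is the particle system of [15] with the noise removed and with hard walls in place of the confining regularizer.

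**Existence and uniqueness of solutions.** Let $\tau$ be the $4$-periodic function with $\tau(\phi)=\phi$ on $[-1,1]$ and $\tau(\phi)=2-\phi$ on $[1,3]$, applied coordinatewise. We unfold the reflections by writing $\theta=\tau(\phi)$, with $\phi_0$ uniform on $(\mathbb R/4\mathbb Z)^N$. Define
$$
\beta_t=\beta_0\exp\Big(2\int_0^t\gamma_u\,du\Big),\qquad s=\int_0^t\beta_u^{-1/2}du,\qquad v=\frac{d\phi}{ds}.
$$
Write $\beta(s)$ for $\beta_t$ in the new time. Then $v_0\sim\mathcal N(0,I)$, and (1) becomes
$$
\frac{d\phi}{ds}=v,\qquad \frac{dv}{ds}=-\beta(s)\,n\nabla(F\circ\tau)(\phi),\qquad \beta'(s)=2\gamma\beta^{3/2}. \tag{2}
$$
The force is bounded and has bounded variation in $\phi$, and the vector field is divergence free. Such a field has a unique almost everywhere defined flow, which is invertible and preserves Lebesgue measure [1, 2]. In particular, almost every trajectory spends zero time on the walls. We take this flow as the definition of (1).

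By uniqueness, the flow commutes with the reflections $(\phi_{ij},v_{ij})\mapsto(2-\phi_{ij},-v_{ij})$. The relative entropies below are therefore the same before and after folding.

### 2.3 The linear case

A linear loss already shows what can go wrong. Take $p=1$, $\sigma=\tanh$, $\ell(\psi,y)=1-y\psi$ and $u=d^{-1/2}(1,\dots,1)$. Let $(x,y)$ equal $(u,1)$ with probability $2/5$ and $(u/2,-1)$ with probability $3/5$.

**Proposition 1.** *In this example, let $d\ge16$ and $n\ge1$. The gap $\liminf_{t\to\infty}\mathbb EF(\theta_t)-\min_{[-1,1]^N}F$ is at least*

1. *$1/20$ for projected gradient flow from the uniform initialization;*
2. *$1/30$ for (1) from the uniform initialization with $r_0=0$, for every damping;*
3. *$c(d)>0$ for (1) under (A4) with $\beta_0\le1$, where $c(d)$ depends only on $d$.*

## 3 Variations of a Lyapunov functional

Let $\rho_t$ be the law of $(\theta_t,r_t)$. On $[-1,1]^N\times\mathbb R^N$, define the probability measures
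$$
\pi_\beta\propto e^{-\beta(nF(\theta)+|r|^2/2)},\qquad \pi^0_\beta\propto e^{-\beta|r|^2/2}.
$$
The first is the equilibrium of the noisy dynamics at inverse temperature $\beta$. Put
$$
\Phi(\beta)=-\frac1n\log\mathbb E_{\theta\sim\text{uniform}}\,e^{-\beta nF(\theta)},\qquad
\mathcal E_t=\mathbb EF(\theta_t)+\frac{H(\rho_t|\pi^0_{\beta_t})}{n\beta_t}.
$$
By the definitions,
$$
\beta_t\mathcal E_t=\Phi(\beta_t)+\tfrac1nH(\rho_t|\pi_{\beta_t}). \tag{3}
$$
The next identity is a form of the relation between dissipated work and relative entropy in Hamiltonian systems; see [23].

**Proposition 2.** *For all $t\ge0$,*
$$
\beta_t\mathcal E_t=\beta_0\,\mathbb EF(\theta_0)+\int_0^t\mathbb EF(\theta_u)\,d\beta_u. \tag{4}
$$
*Consequently $H(\rho_t|\pi^0_{\beta_t})\le Cn\beta_t$, and $\mathcal E_t$ is non-increasing. Moreover,*
$$
\mathbb E\limsup_{t\to\infty}F(\theta_t)\le\lim_{t\to\infty}\mathcal E_t.
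$$

*Proof.* The flow of (2) preserves volume. Hence the logarithm of the density $d\rho_t/d\pi^0_{\beta_t}$, evaluated along a trajectory, is
$$
\tfrac12\big(|v_s|^2-|v_0|^2\big)=n\Big(\beta_0F(\theta_0)-\beta_tF(\theta_t)+\int_0^tF(\theta_u)\,d\beta_u\Big). \tag{5}
$$
Taking expectations gives (4) and the entropy bound. Differentiating (4) gives $\dot{\mathcal E}_t=2\gamma_t(\mathbb EF(\theta_t)-\mathcal E_t)\le0$. Finally, $F(\theta_t)+|r_t|^2/2n$ is non-increasing along each trajectory, and by (5) its mean is $\mathcal E_t+d/(2\beta_t)$. ∎

## 4 Gibbs measures and global convergence

**Theorem 1.** *There is a constant $C$ with the following property. Let $B\ge2$ and suppose that*
$$
\gamma_0\le\exp(-CB^5),\qquad d\ge\exp\exp(CB^5). \tag{6}
$$
*Then for every width $n\ge1$, every data distribution and every $t$ with $\beta_t\le B$,*
$$
\frac1nH(\rho_t|\pi_{\beta_t})\le C\Big(\beta_0+\frac1B\Big).
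$$

After a hot start, the deterministic trajectory is thus an approximate sample from the Gibbs measure on the whole phase space. The two conditions in (6) are not linked to each other: at a given $d$, the damping may be arbitrarily weak.

For a one-neuron law $\mu$, write $F(\mu)$ for the risk of the function $x\mapsto\int\sigma(x\theta_1)\,d\mu$, and $F'(\mu)$ for its first variation. Let $\rho^\star_\beta$ be the solution, on $[-1,1]^d\times\mathbb R^d$, of the Boltzmann fixed point equation of [15]:
$$
\rho^\star_\beta\propto\exp\big(-\beta F'(\rho^\star_\beta)(\theta_1)-\beta|r_1|^2/2\big).
$$

**Corollary 1.** *In the setting of Theorem 1, the law $\rho^1_t$ of one neuron satisfies*
$$
H(\rho_t^1|\rho^\star_{\beta_t})\le C\Big(\beta_0+\frac1B+\frac Bn\Big).
$$
*Every weak limit of $\rho^1_t$ as $n\to\infty$ satisfies the same bound without the last term.*

Since $\mathcal E_t$ cannot increase, the risk reached at inverse temperature $B$ is never lost afterwards.

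**Theorem 2.** *Assume (6) and $\beta_0\le B$. For every $n\ge1$, every $w\in\mathbb R^{N}$ and every $t$ with $\beta_t\ge B$,*
$$
\mathbb EF(\theta_t)\le F(w)+\frac1B\Big(\frac{3|w|^2}{2n}+\frac12\log\det(I+CB\Sigma)+C(1+\beta_0)\Big).
$$
*The same bound holds for $\mathbb E\limsup_{t\to\infty}F(\theta_t)$.*

The log-determinant plays the role of the term $d\log\beta$ in [15, Theorem 4]. It is at most $\bar d\log(1+CB)$ if $\Sigma$ has rank $\bar d$. It is $O(B^{1/\alpha})$ if the $j$-th eigenvalue of $\Sigma$ is $O(j^{-\alpha})$ with $\alpha>1$. A related effective dimension governs noisy training in [19]. For constant damping, the bound holds from time $\log(B/\beta_0)/(2\gamma)$ onwards.

Now fix a learning problem with inputs $\bar x\in\mathbb R^{p\times\bar d}$. Present it in dimension $d$ as $x=\bar xE$, where $EE^\top=I$ and (A3) holds. One example is to repeat each input coordinate $d/\bar d$ times and rescale.

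**Corollary 2.** *For each such problem and each fixed $\beta_0>0$,*
$$
\sup_{n\ge1}\Big(\mathbb E\limsup_{t\to\infty}F(\theta_t)-\inf_{\mathbb R^{nd}}F\Big)\longrightarrow0
$$
*as $\gamma_0\to0$ and $d\to\infty$, in any order or jointly.*

The initial velocity may therefore be arbitrarily small, as long as it is not zero. The example of Proposition 1 is the case $\bar d=1$.

These results rest on one estimate over a finite time window. For $b\in\mathbb R$, let
$$
\Phi_G(b)=-\frac1n\log\mathbb E_{z\sim\mathcal N(0,I/3)}\,e^{-bnF(z)},\qquad A(b)=B\big(\Phi_G(b)-\Phi_G(b-1/B)\big).
$$
The function $\Phi_G$ is concave, non-decreasing and $C$-Lipschitz, with $\Phi_G(0)=0$. So $A$ is non-increasing and $0\le A\le C$. We call $\beta:[0,L]\to(0,B]$ *slow* if it is $C^1$ and non-decreasing, and $L(\beta(L)-\beta(0))^2\le1$.

**Proposition 3.** *Let $L\ge2$ and $d\ge e^{CBL}$. Let $\beta$ be slow, with $\beta(0)=b$. Solve the first two equations of (2) from any initial law whose entropy relative to $\pi^0=\mathrm{uniform}\otimes\mathcal N(0,I)$ is at most $CBn$. Then*
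$$
\frac1L\int_0^L\mathbb EF(\theta_s)\,ds\le A(b)+\frac C{B^2}+\frac KL.
$$

## 5 Concluding remarks

In high dimension, a single random initial velocity does the work of the Brownian noise in [15], at every width.

The result has limits. The damping must be exponentially small in a power of $B$, as are the known rates for the noisy dynamics. The dimension must be doubly exponential, which comes from Gronwall's inequality in Appendix D and which we do not expect to be sharp. For isotropic inputs the log-determinant is of order $B$, and Theorem 2 is uninformative. Every trained parameter must act through a sum of many weights, so an output weight stored in a single coordinate is not covered. We also do not treat smooth confinement or discrete time.

## References

[1] L. Ambrosio. Transport equation and Cauchy problem for BV vector fields. *Invent. Math.* 158, 2004.

[2] F. Bouchut. Renormalized solutions to the Vlasov equation with coefficients of bounded variation. *Arch. Ration. Mech. Anal.* 157, 2001.

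[3] G. Brunick and S. Shreve. Mimicking an Itô process by a solution of a stochastic differential equation. *Ann. Appl. Probab.* 23, 2013.

[4] S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.* 34, 2006.

[5] F. Chen, Y. Lin, Z. Ren and S. Wang. Uniform-in-time propagation of chaos for kinetic mean field Langevin dynamics. arXiv:2307.02168.

[6] F. Chen, Z. Ren and S. Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050.

[7] L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

[8] M. H. Duong and G. A. Pavliotis. Mean field limits for non-Markovian interacting particles. arXiv:1805.04959.

[9] H. Föllmer. Time reversal on Wiener space. *Lecture Notes in Math.* 1158, 1986.

[10] G. W. Ford, M. Kac and P. Mazur. Statistical mechanics of assemblies of coupled oscillators. *J. Math. Phys.* 6, 1965.

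[11] A. Guillin and F.-Y. Wang. Degenerate Fokker–Planck equations: Bismut formula, gradient estimate and Harnack inequality. *J. Differential Equations* 253, 2012.

[12] F. Hérau. Short and long time behavior of the Fokker–Planck equation in a confining potential and applications. *J. Funct. Anal.* 244, 2007.

[13] R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46, 1987.

[14] V. Jakšić and C.-A. Pillet. Ergodic properties of classical dissipative systems I. *Acta Math.* 181, 1998.

[15] W. Krichene, K. F. Caluya and A. Halder. Global convergence of second-order dynamics in two-layer neural networks. arXiv:2007.06852.

[16] C. Léonard. Girsanov theory under a finite entropy condition. arXiv:1101.3958.

[17] S. Mei, A. Montanari and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS* 115, 2018.

[18] P. Monmarché. Nesterov acceleration for the Wasserstein minimization of displacement-convex free energies. arXiv:2605.13186.

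[19] A. Mousavi-Hosseini, D. Wu and M. A. Erdogdu. Learning multi-index models with neural networks via mean-field Langevin dynamics. *ICLR*, 2025.

[20] A. Nitanda. Improved particle approximation error for mean field neural networks. *NeurIPS*, 2024.

[21] M. Ottobre and G. A. Pavliotis. Asymptotic analysis for the generalized Langevin equation. arXiv:1003.4203.

[22] R. Petit, C. Poon and G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.

[23] S. Vaikuntanathan and C. Jarzynski. Dissipation and lag in irreversible processes. *EPL* 87, 2009.

[24] C. Villani. Hypocoercivity. *Mem. Amer. Math. Soc.* 202, 2009.

[25] J.-K. Wang, C.-H. Lin and J. Abernethy. A modular analysis of provable acceleration via Polyak's momentum. *ICML*, 2021.

[26] D. Wu, V. Kungurtsev and M. Mondelli. Mean-field analysis for heavy ball methods: dropout-stability, connectivity, and global convergence. arXiv:2210.06819.

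[27] S. Y. Zhang and G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356.

[28] R. Zwanzig. Nonlinear generalized Langevin equations. *J. Stat. Phys.* 9, 1973.

## Appendix A. Bounds on the risk

For $u\in\mathbb R^N$, put
$$
\|u\|=d^{-1/2}\sum_{i,j}|u_{ij}|,\qquad [u]=\sum_i\mathbb E_x|xu_i|.
$$
By (A3), $\sum_i|xu_i|\le\|u\|$ for every $x$. In particular $[u]\le\|u\|$.

**Lemma 1.**

(a) *We have $0\le F\le C$, $\ |n\partial_{ij}F|\le Cd^{-1/2}$ and $|n\nabla^2F(u,u)|\le C\sum_iu_i^\top\Sigma u_i\le C|u|^2$.*

(b) *For the norm $\|\cdot\|$, the first three derivatives of $nF$ and of $n\nabla F$ are bounded by $C$. Both maps are also $C$-Lipschitz for the seminorm $[\cdot]$.*

(c) *Let $\theta^{(i)}$ be $\theta$ with $\theta_i$ replaced by $\theta_i'$. Then $|F(\theta^{(i)})-F(\theta)|\le C/n$ and*
$$
\sum_i\big(F(\theta^{(i)})-F(\theta)\big)\le F(\theta')-F(\theta)+C/n.
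$$

*Proof.* Part (a) follows from the formula
$$
n\partial_{ij}F=\mathbb E\big[\ell'(\psi_\theta(x),y)\,x_j^\top\nabla\sigma(x\theta_i)\big] \tag{7}
$$
and one further differentiation.

For (b), note that $d^{-1/2}\sum_j|x_j|\le1$. It therefore suffices to sum over $i$ the derivatives of $\ell'(\psi_\theta,y)\nabla\sigma(x\theta_i)$. A derivative of $\psi_\theta$ in directions $u^1,\dots,u^m$ is at most $Cn^{-1}\prod_l\sum_i|xu^l_i|$. A derivative of $\nabla\sigma(x\theta_i)$ is at most $C\prod_l|xu_i^l|$. In each term of the Leibniz expansion, either some derivative falls on $\nabla\sigma(x\theta_i)$ or there is a factor $1/n$. In both cases the sum over $i$ is at most $C\prod_l\sum_i|xu_i^l|$. This proves the claims on $n\nabla F$. Those on $nF$ follow from the bounds on $\psi_\theta$.

For (c), Taylor's formula bounds the sum by $\mathbb E[\ell'(\psi_\theta,y)(\psi_{\theta'}-\psi_\theta)]+C/n$. Convexity of $\ell$ finishes the proof. ∎

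## Appendix B. The Gaussian bath

### B.1 Covariance of a free weight

Let $\phi$ be uniform on $\mathbb R/4\mathbb Z$ and let $v\sim\mathcal N(0,1)$. The process $\tau(\phi+sv)$ is centered and stationary. By the Fourier series of $\tau$, its covariance is
$$
c(s)=\frac{32}{\pi^4}\sum_{l\ge1\text{ odd}}l^{-4}e^{-\pi^2l^2s^2/8},\qquad c(0)=\frac13 .
$$
In particular, its Fourier transform $\hat c$ is everywhere positive.

The function $R(z)=\mathbb E\,\tau'(\phi)\tau'(\phi+z)$ is $4$-periodic and equals $1-|z|$ on $[-2,2]$. Gaussian integration by parts gives
$$
\chi(s):=-c'(s)=s\,\mathbb ER(sv)=s\,\mathbb E\big[\tau'(\phi)\tau'(\phi+sv)\big]. \tag{8}
$$
Put $\kappa=2\sqrt{2/\pi}$. For $s\ge0$, the function $\chi$ equals $s-\kappa s^2/2$ plus a smooth function that vanishes to infinite order at $0$. So $c$ is $C^2$ on $\mathbb R$ and smooth on $[0,\infty)$, its derivatives decay rapidly, and $c'''$ jumps by $2\kappa$ at $0$.

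Let $\mathsf D=\partial^2+\kappa\partial+3$. Call a function *causal* if it lies in $L^1\cap L^2(\mathbb R)$ and vanishes on $(-\infty,0)$. Brackets denote the inner product of $L^2(\mathbb R)$.

**Lemma 2.** *There are causal functions $k,a,m^+,m^-$ with $\mathsf Dk=\sqrt{2\kappa}(\delta_0+a)$ and the following properties. Put $k_s=k(s-\cdot)$, $\dot k_s=k'(s-\cdot)$ and $m_s=\sqrt{2\kappa}\,a(s-\cdot)$.*

(a) *We have $\langle k_s,k_u\rangle=c(s-u)$ and $\langle k_s,\dot k_u\rangle=\chi(s-u)$. For $s>u$, we have $\langle m_s,\dot k_u\rangle=\mathsf D\chi(s-u)$.*

(b) *There is an orthogonal involution $\mathcal R$ of $L^2(\mathbb R)$ with $\mathcal Rk_s=k_{-s}$.*

(c) *We have $m_s=m^+(\cdot-s)+\mathcal R[m^-(\cdot+s)]$. The first term is orthogonal to $\dot k_u$ for $u\le s$, and the second for $u\ge s$.*

*Proof.* By the properties of $c$, we have $\mathsf D\mathsf D^*c=2\kappa(\delta_0+f)$ with $f\in L^1\cap L^2$ even. The function $1+\hat f$ is positive and tends to $1$ at infinity. By the Wiener–Lévy theorem, $\log(1+\hat f)=\hat g$ for an even $g\in L^1$. Also $g\in L^2$, since $|\hat g|\le C|\hat f|$.

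Define $a$ and $\tilde a$ by the convolution exponentials
$$
\delta_0+a=\exp_*(g1_{(0,\infty)}),\qquad \delta_0+\tilde a=\exp_*(-g1_{(0,\infty)}).
$$
Both are causal, and $|1+\hat a|^2=1+\hat f$. Let $k$ be the convolution of $\sqrt{2\kappa}(\delta_0+a)$ with the causal Green function of $\mathsf D$. Then $k$ and $k'$ are causal and $|\hat k|^2=\hat c$. This gives the first two identities of (a). Since $\hat k$ has no zeros, the $k_s$ span a dense subspace of $L^2$. Since $c$ is even, (b) follows.

The equation for $k$ says that, for $u<s$,
$$
\dot k_s-\dot k_u=\sqrt{2\kappa}\,1_{(u,s]}+\int_u^s(m_r-\kappa\dot k_r-3k_r)\,dr. \tag{9}
$$
Pair (9) with $k_u$ and with $\dot k_u$, which vanish on $(u,\infty)$, and differentiate in $s$. This gives $\langle m_s,k_u\rangle=\mathsf Dc(s-u)$ and $\langle m_s,\dot k_u\rangle=\mathsf D\chi(s-u)$.

Now $\mathsf Dc(0+)=-1+0+1=0$ and $\mathsf D\chi(0+)=-\kappa+\kappa+0=0$. The function $h(u)=\langle m_0,k_u\rangle=(k*m_0)(u)$ lies in $W^{2,1}\cap W^{2,2}$, and it therefore satisfies $h(0)=h'(0)=0$. So the functions $h^\pm(u)=h(\pm u)1_{u>0}$ also lie in $W^{2,1}\cap W^{2,2}$. Put
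$$
m^\pm=(2\kappa)^{-1/2}(\delta_0+\tilde a)*\mathsf Dh^\pm .
$$
These functions are causal, and $k*m^\pm=h^\pm$. The inner products of the two terms in (c) with $k_u$ are $h^+(u-s)$ and $h^-(s-u)$. Their sum is $h(u-s)=\langle m_s,k_u\rangle$, which proves the decomposition. Differentiating in $u$ gives the orthogonality. ∎

### B.2 Reduction to the noisy dynamics

Fix a slow $\beta$ on $[0,L]$, with $L\ge2$ and $\beta(0)=b$. For a continuous path $\xi$ in $\mathbb R^N$, let $Z=Z[\xi]$ be the unique solution of
$$
Z_s=\xi_s+\int_0^s\chi(s-u)\,G_u\,du,\qquad G_u=-\beta(u)\,n\nabla F(Z_u). \tag{10}
$$
Under a measure $P$, let $W$ be a two-sided Brownian motion in $\mathbb R^N$. Write $X(f)=\int f\,dW$ for its white noise and take $\xi_s=X(k_s)$. Define the shifted noise
$$
X_s(f)=X(f)+\int_0^s\langle f,\dot k_u\rangle\, G_u\,du.
$$
Then $Z_s=X_s(k_s)$ and $V_s:=\dot Z_s=X_s(\dot k_s)$. By (9) and Lemma 2(a),
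$$
dV_s=\big(G_s-\kappa V_s-3Z_s+X_s(m_s)\big)\,ds+\sqrt{2\kappa}\,dW_s. \tag{11}
$$
In the next two lemmas, $W$ has an arbitrary law $Q$ with $\mathsf h=H(Q|P)<\infty$. Expectations are taken under $Q$.

**Lemma 3.** *For $s\le L$, the law of $X_s$ has entropy at most $\mathsf h+CBn$ relative to $P$.*

*Proof.* Take a grid $u_l=l\delta$ of $[0,s]$. Put $X^0=X$ and
$$
X^{l+1}(f)=X^l(f)+\delta\langle f,\dot k_{u_l}\rangle G^l,\qquad G^l=-\beta(u_l)\,n\nabla F\big(X^l(k_{u_l})\big).
$$
The function $\dot k_u$ has norm $1$ and is orthogonal to $k_u$. Each step therefore translates a coordinate that is standard Gaussian under $P$ by a function of the other coordinates, which are independent of it. The step changes the relative entropy by exactly
$$
\mathbb E\big[\delta\, G^l\cdot X^l(\dot k_{u_l})+\tfrac12\delta^2|G^l|^2\big].
$$
The values $X^l(k_{u_l})$ form the Euler scheme for (10), which converges pathwise as $\delta\to0$. The force is bounded, and $\mathbb E\sup_{u\le L}|\dot\xi_u|<\infty$ by the entropy inequality. So the sum of the changes tends to
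$$
\mathbb E\int_0^sG_u\cdot V_u\,du=-n\,\mathbb E\int_0^s\beta(u)\,dF(Z_u)\le CBn,
$$
where we integrated by parts and used that $\beta$ is monotone. Lower semicontinuity of the entropy concludes the proof. ∎

**Lemma 4.** *Let $U=bnF$. The laws $q_s$ of $(Z_s,V_s)$ are the marginals of a weak solution of*
$$
dz=v\,ds,\qquad dv=\big(-\nabla U(z)-3z-\kappa v+\varepsilon(s,z,v)\big)\,ds+\sqrt{2\kappa}\,d\bar W, \tag{12}
$$
*where $\bar W$ is a Brownian motion and*
$$
\int_0^L\!\!\int|\varepsilon(s,\cdot)|^2\,dq_s\,ds\le C(\mathsf h+Bn).
$$

*Proof.* We use two known results.

- *Girsanov's theorem under finite entropy* [9, 16]. Let $\mathcal F_s$ be generated by the increments of $W$ before time $s$. On any half-line $[s_0,\infty)$ we have $dW=d\bar W+\eta\,ds$, where $\bar W$ is a $Q$-Brownian motion, $\eta$ is adapted and $\mathbb E\int|\eta|^2\le2\mathsf h$.
- *The mimicking theorem* [3, Corollary 3.7]. Consider an Itô process with integrable drift and a constant, possibly degenerate, diffusion matrix. It has the same one-time marginals as a weak solution of the equation in which the drift is replaced by its conditional expectation given the current state.

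By (11), they give (12) with
$$
\varepsilon(s,Z_s,V_s)=\mathbb E\big[\sqrt{2\kappa}\,\eta_s+(b-\beta(s))\,n\nabla F(Z_s)+X_s(m_s)\,\big|\,Z_s,V_s\big].
$$
We estimate squared norms in $L^2([0,L]\times Q)$. The first term contributes at most $C\mathsf h$. The second contributes at most $Cn$, because $|n\nabla F|^2\le Cn$ and $\beta$ is slow. We split the third by Lemma 2(c).

*Forward part.* By orthogonality, $X_s(m^+(\cdot-s))=X(m^+(\cdot-s))$. Since $m^+$ is causal,
$$
\mathbb E\big[X(m^+(\cdot-s))\,\big|\,\mathcal F_s\big]=\mathbb E\Big[\int_0^\infty m^+(r)\,\eta_{s+r}\,dr\,\Big|\,\mathcal F_s\Big].
$$
The pair $(Z_s,V_s)$ is $\mathcal F_s$-measurable. By the inequalities of Jensen and Young, this part contributes at most $2\|m^+\|_{L^1}^2\mathsf h$.

*Backward part.* Put $\tilde X(f)=X_L(\mathcal Rf)$. Composition with $\mathcal R$ preserves $P$. By Lemma 3, the law of $\tilde X$ therefore has entropy at most $\mathsf h+CBn$. By orthogonality,
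$$
X_s\big(\mathcal R[m^-(\cdot+s)]\big)=\tilde X\big(m^-(\cdot+s)\big).
$$
Let $\tilde{\mathcal F}$ be the filtration of $\tilde X$. For $u\in[s,L]$, the variable
$$
\tilde X(k_{-u})=X_L(k_u)=Z_u+\int_u^L\chi(u-r)\,G_r\,dr
$$
is $\tilde{\mathcal F}_{-s}$-measurable. This is a backward Volterra equation with a Lipschitz nonlinearity, so it determines $Z$ on $[s,L]$. Hence $(Z_s,V_s)$ is $\tilde{\mathcal F}_{-s}$-measurable for $s<L$. We can now repeat the forward argument for $\tilde X$ at time $-s$. This part contributes at most $2\|m^-\|_{L^1}^2(\mathsf h+CBn)$. ∎

## Appendix C. Stability of the noisy dynamics

Let $\nu=\mathcal N(0,I_d/3)\otimes\mathcal N(0,I_d)$ and $\varpi\propto e^{-U}\nu^{\otimes n}$. Let $P_s$ be the semigroup of (12) with $\varepsilon=0$. It leaves $\varpi$ invariant. Write $H(q)=H(q|\varpi)$, and $I(q)=\int|\nabla\log f|^2\,dq$ for $q=f\varpi$.

The next lemma adapts known arguments, which we include to show that the constants do not depend on $n$ or $d$. Part (a) follows [5, 6, 20], part (b) follows [12, 24], and part (c) rests on the log-Harnack inequality of [11].

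**Lemma 5.** *With $\Delta=Cn/B^3$, the following hold.*

(a) *$H(q)\le K\,I(q)+\Delta$, whenever $dq/d\varpi$ is smooth and bounded above and away from zero.*

(b) *$(H(qP_1)-\Delta)^+\le(1-1/K)\,(H(q)-\Delta)^+$ for all $q$.*

(c) *$H(qP_1)\le H(q')+CB^2\,W_2^2(q,q')$ for all $q,q'$.*

*Proof.* (a) Perturbing a potential by a function of oscillation $M$ multiplies the log-Sobolev constant by at most $e^{M}$ [13]. If $n\le B^4$, the oscillation of $U$ is at most $CB^5$. The Gaussian log-Sobolev inequality then gives $H\le KI$.

Let $n>B^4$. Write $q_{i|-i}$ for the conditional law of neuron $i$ given the others, and $\varpi_i$ for the $i$-th marginal of $\varpi$. By Lemma 1(c), $U$ has oscillation at most $CB$ in each neuron. Hence
$$
e^{CB}I(q)\ge\sum_i\mathbb E\,H(q_{i|-i}|\varpi_{i|-i}).
$$
Let $z$ and $z'$ be independent positions drawn from $q$ and $\varpi$. Apply the entropy inequality to the normalizing constant of $\varpi_{i|-i}$, with test measure $\varpi_i$. The $i$-th term is then at least
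$$
\mathbb E\,H(q_{i|-i}|\nu)+\mathbb E\big[U(z)-U(z^{(i)})\big]-H(\varpi_i|\nu).
$$
Since the reference measure is a product, $\sum_i\mathbb EH(q_{i|-i}|\nu)\ge H(q|\nu^{\otimes n})$ and $\sum_iH(\varpi_i|\nu)\le H(\varpi|\nu^{\otimes n})$. With Lemma 1(c), the sum over $i$ is at least
$$
H(q|\nu^{\otimes n})+\mathbb E_qU-H(\varpi|\nu^{\otimes n})-\mathbb E_\varpi U-CB=H(q)-CB.
$$
This proves (a), because $B\le n/B^3$.

(b) By approximation and lower semicontinuity, we may assume that $dq/d\varpi$ is positive and is a constant plus a test function. The density $f$ of $qP_s$ is then bounded away from zero, has bounded derivatives, and solves
$$
\partial_sf=\mathcal L^*f,\qquad \mathcal L^*=-v\cdot\nabla_z+(\nabla U+3z)\cdot\nabla_v+\kappa(\Delta_v-v\cdot\nabla_v).
$$
Put $\omega=\nabla_v\log f$, $\lambda=s/6$ and $\zeta=\lambda\nabla_z\log f+\omega$. Then $\frac d{ds}H(qP_s)=-\kappa\int|\omega|^2f\,d\varpi$, and
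$$
(\partial_s-\mathcal L^*)(f\zeta)=-\tfrac56\nabla_zf+\big(\lambda(\nabla^2U+3)-\kappa\big)\nabla_vf.
$$
The map $(f,g)\mapsto|g|^2/f$ is convex, the diffusion $\mathcal L^*$ preserves $\varpi$, and $\nabla^2U$ has operator norm at most $CB$. For $s\le1$, it follows that
$$
\frac d{ds}\int\lambda|\zeta|^2f\,d\varpi\le\int\Big(\tfrac16|\zeta|^2-\tfrac53\,\zeta\cdot(\zeta-\omega)+CB|\zeta||\omega|\Big)f\,d\varpi\le\int\big(CB^2|\omega|^2-|\zeta|^2\big)f\,d\varpi .
$$
Integrate over $[0,1]$. Since $\lambda\ge1/12$ on $[1/2,1]$, we get
$$
\int_{1/2}^1I(qP_s)\,ds\le CB^2\big(H(q)-H(qP_1)\big).
$$
The entropy is non-increasing in time, so (a) gives $H(qP_1)\le\Delta+K(H(q)-H(qP_1))$. Rearranging proves (b).

(c) Let $Y$ be the unperturbed process started at $y$. Choose a cubic path $\eta$ such that $(\eta,\dot\eta)$ equals $y'-y$ at time $0$ and vanishes at time $1$. The process $Y+(\eta,\dot\eta)$ starts at $y'$ and ends at $Y_1$. It solves the same equation with an additional velocity drift of size at most $CB|y-y'|$. By Girsanov's theorem,
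$$
H(\delta_yP_1|\delta_{y'}P_1)\le CB^2|y-y'|^2.
$$
So $P_1g(y)\le\log P_1e^g(y')+CB^2|y-y'|^2$ for bounded $g$. Integrate against an optimal coupling of $q$ and $q'$, and use
$$
\int\log P_1e^g\,dq'\le H(q')+\log\int e^g\,d\varpi.
$$
Taking the supremum over $g$ gives (c). ∎

**Lemma 6.** *There is $K_0=\exp(CB^5)$ such that $\Theta(\xi)=\frac n{K_0}\int_0^LF(Z_s[\xi])\,ds$ satisfies*
$$
\log\mathbb E_P\,e^{\Theta(\xi)}\le\frac{nL}{K_0}\Big(A(b)+\frac C{B^2}\Big)+n.
$$

*Proof.* Fix $Q$, and let $q_s$ and $\varepsilon$ be as in Lemma 4. Under $P$, the pair $(X(k_s),X(\dot k_s))$ has law $\nu^{\otimes n}$. So Lemma 3 gives $H(q_s)\le\mathsf h+CBn$.

For $s\le L-2$, put $E_s=\int_s^{s+2}\!\int|\varepsilon|^2\,dq_u\,du$. Synchronous coupling and Gronwall's inequality give $W_2^2(q_{s+j},q_sP_j)\le KE_s$ for $j=1,2$.

Let $g(s)=(H(q_sP_1)-\Delta)^+$. Apply Lemma 5(c) to $q_{s+2}$ and $q_sP_2$, and then Lemma 5(b) to $q_sP_1$. This gives
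$$
g(s+2)\le(1-1/K)\,g(s)+KE_s.
$$
Integrating over $s$ and using Lemma 4, we obtain $\int_0^Lg\le K(\mathsf h+n)$.

For any law $q$, we have $H(q)=H(q|\nu^{\otimes n})+bn\,\mathbb E_qF-n\Phi_G(b)$. By the entropy inequality,
$$
H(q|\nu^{\otimes n})+(b-1/B)\,n\,\mathbb E_qF\ge n\Phi_G(b-1/B).
$$
Together these give $\mathbb E_qF\le A(b)+BH(q)/n$. Since $F$ is $Cn^{-1/2}$-Lipschitz,
$$
\mathbb E_QF(Z_{s+1})\le A(b)+\frac Bn\big(\Delta+g(s)\big)+\sqrt{\frac{KE_s}n}\le A(b)+\frac C{B^2}+\frac Kn\big(g(s)+E_s\big).
$$
Integrating, and bounding $F$ by $C$ on the two end intervals, we find
$$
\int_0^L\mathbb E_QF(Z_s)\,ds\le L\Big(A(b)+\frac C{B^2}\Big)+K_0\Big(1+\frac{\mathsf h}n\Big).
$$
This holds for every $Q$. The lemma follows from $\log\mathbb E_Pe^\Theta=\sup_Q\big(\mathbb E_Q\Theta-H(Q|P)\big)$. ∎

## Appendix D. From the Gaussian bath to the network

We first apply Lindeberg's replacement method, as in [4], to exponential moments.

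**Lemma 7.** *Let $\Theta$ be a bounded function on $C([0,L];\mathbb R^N)$ whose first three derivatives are bounded by $M\ge1$ for the norm $\sup_s\|\xi_s\|$. Let $\xi$ and $\xi'$ each have independent centered coordinates, all with the same covariance function. Suppose that every coordinate $\eta$ satisfies $\mathbb Ee^{2|\eta|_\infty}\le M$, and that $d\ge M^2$. Then*
$$
\big|\log\mathbb Ee^{\Theta(\xi)}-\log\mathbb Ee^{\Theta(\xi')}\big|\le CM^5n/\sqrt d.
$$

*Proof.* Replace the $nd$ coordinates one at a time. Fix all coordinates but one, and view $\Theta$ as a function of the remaining path $\eta$. Its derivative of order $l\le3$ in the direction $\eta$ is at most $M(|\eta|_\infty/\sqrt d)^l$. In particular $|\Theta(\eta)-\Theta(0)|\le|\eta|_\infty$, so $\mathbb Ee^{\Theta(\eta)}\ge e^{\Theta(0)}/M$.

Expand $e^{\Theta(\eta)}$ to second order at $0$. The expectation of the Taylor polynomial depends only on the mean and covariance of $\eta$, as one sees by piecewise linear approximation. The expected remainder is at most $CM^4d^{-3/2}e^{\Theta(0)}$. One replacement therefore changes $\mathbb Ee^\Theta$ by a factor of at most $1+CM^5d^{-3/2}$. ∎

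**Lemma 8.** *In the setting of Proposition 3, let $\xi^0_s=\tau(\phi_0+sv_0)$. For $s\le L$,*
$$
\mathbb E\big|F(\theta_s)-F(Z_s[\xi^0])\big|\le e^{CBL}/\sqrt d.
$$

*Proof.* In this proof $G_u=-\beta(u)\,n\nabla F(\theta_u)$. Coordinatewise,
$$
\phi_s=\phi_0+sv_0+\int_0^s(s-u)\,\tau'(\phi_u)\,G_u\,du.
$$
Each coordinate of the integral is at most $\delta=CBL^2/\sqrt d$ in absolute value.

Let $\varsigma(s)=\tau'(\phi_0+sv_0)$. Let $J_{ij}(s)$ be the indicator that coordinate $ij$ of $\phi_0+sv_0$ lies within $\delta$ of a corner of $\tau$. Since $\tau$ is affine between its corners,
$$
\theta_s=\xi_s^0+\int_0^s\chi(s-u)\,G_u\,du+R_s+R_s',
$$
where
$$
|R_{s,ij}|\le C\delta\Big(J_{ij}(s)+\int_0^LJ_{ij}(u)\,du\Big),\qquad R'_{s,ij}=\int_0^s\omega_{ij}(s,u)\,G_{u,ij}\,du,
$$
and $\omega_{ij}(s,u)=(s-u)\,\varsigma_{ij}(s)\,\varsigma_{ij}(u)-\chi(s-u)$.

Under $\pi^0$ and for fixed $u$, the $J_{ij}(u)$ are independent with mean at most $\delta$. Under the actual initial law, the entropy inequality therefore gives $\mathbb E\sum_{ij}J_{ij}(u)\le C(Bn+nd\delta)$. Hence $\mathbb E[R_s]\le\mathbb E\|R_s\|\le CB^2L^5n/\sqrt d$.

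By (7),
$$
[R'_s]\le CB\int_0^s\mathbb E_{x,x'}\sum_i|S_i|\,du,\qquad S_i=\sum_j\omega_{ij}(s,u)\,x_jx_j'^\top,
$$
where $x$ and $x'$ are independent inputs. Fix $s,u,x,x'$. Under $\pi^0$, the summands are independent, have size at most $2L/d$, and are centered by (8). Hoeffding's inequality gives $\mathbb E_{\pi^0}\exp(\sqrt d\,|S_i|/L)\le C$. The $S_i$ are independent under $\pi^0$, so the entropy inequality gives $\mathbb E\sum_i|S_i|\le CBLn/\sqrt d$. Hence $\mathbb E[R'_s]\le CB^2L^2n/\sqrt d$.

Now subtract (10) with $\xi=\xi^0$. Since $|\chi|\le1$, Lemma 1(b) and Gronwall's inequality bound the expectation of $[\theta_s-Z_s]$ by $ne^{CBL}/\sqrt d$. One more use of Lemma 1(b) proves the claim. ∎

*Proof of Proposition 3.* Differentiate (10) up to three times in $\xi$. Each derivative solves a linear Volterra equation. By Lemma 1(b), its kernel is bounded by $CB$, and its source is the direction of differentiation or is bounded by $CB$ times products of lower derivatives. By Gronwall's inequality, the function $\Theta$ of Lemma 6 has three derivatives bounded by $M=e^{CBL}$.

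Under $\pi^0$, the coordinates of $\xi^0$ are independent, centered and bounded, with covariance $c$. The Gaussian coordinates have the same covariance. They satisfy $\mathbb Ee^{2|\eta|_\infty}\le CL$, by stationarity and Fernique's theorem. For $d\ge e^{CBL}$ with $C$ large enough, Lemmas 6 and 7 therefore give
$$
\log\mathbb E_{\pi^0}e^{\Theta(\xi^0)}\le\frac{nL}{K_0}\Big(A(b)+\frac C{B^2}\Big)+2n.
$$
By the entropy inequality, under the actual initial law,
$$
\frac1L\int_0^L\mathbb EF(Z_s[\xi^0])\,ds\le A(b)+\frac C{B^2}+\frac{CBK_0}L.
$$
For such $d$, the error in Lemma 8 is at most $B^{-2}$. ∎

## Appendix E. Proofs of the main results

### E.1 Proof of Theorem 1

Take $L=KB^2$, with $K$ as in Proposition 3. If the constant in (6) is large enough, then $d\ge e^{CBL}$ and $2\gamma_0B^{3/2}\le L^{-2}$.

Let $S$ be the rescaled time that corresponds to $t$. On $[0,S]$, the function $\beta'=2\gamma\beta^{3/2}$ is at most $L^{-2}$. It is a product of two nonnegative monotone functions, so its total variation is at most $2L^{-2}$.

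Cut $[0,S]$ into windows $I_l=[lL,(l+1)L]$ and a remainder shorter than $L$. Put $b_l=\beta(lL)$ and $g(s)=\mathbb EF(\theta_s)-A(\beta(s))$, so that $|g|\le C$. On each window $\beta$ is slow, and Proposition 2 supplies the entropy bound at its left endpoint. Proposition 3 and the monotonicity of $A$ give
$$
\int_{I_l}g\le\frac{CL}{B^2}+L\big(A(b_l)-A(b_{l+1})\big).
$$
Moreover,
$$
\int_{I_l}g\beta'\le\big(\min_{I_l}\beta'\big)\int_{I_l}g+CL\operatorname{osc}_{I_l}\beta',\qquad \sum_lL\min_{I_l}\beta'\le B.
$$
Summing over the windows and adding the remainder, we obtain $\int_0^Sg\beta'\le C/B+C/L\le C/B$. Also,
$$
\int_0^{\beta_t}A(b)\,db=B\int_{\beta_t-1/B}^{\beta_t}\Phi_G-B\int_{-1/B}^0\Phi_G\le\Phi_G(\beta_t)+\frac CB.
$$
Since $A\ge0$, inserting these two bounds in (4) gives
$$
\beta_t\mathcal E_t\le\Phi_G(\beta_t)+C(\beta_0+1/B). \tag{13}
$$
Finally, apply Lemma 7 to constant paths, with $\Theta(\xi)=-\beta_tnF(\xi_0)$ and $M=CB$. It gives $|\Phi_G(\beta_t)-\Phi(\beta_t)|\le CB^5/\sqrt d\le1/B$. The theorem now follows from (3). ∎

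### E.2 Proof of Corollary 1

Write $\beta=\beta_t$. On one-neuron laws, let $\mathcal G(\mu)=\beta F(\mu)+H(\mu|\pi_\beta^{0,1})$, where $\pi^{0,1}_\beta$ is the one-neuron marginal of $\pi^0_\beta$.

This functional has compact sublevel sets, so it has a minimizer. By convexity, a minimizer also minimizes the functional obtained by linearizing $F$ at it. It therefore solves the Boltzmann fixed point equation. For any solution $\rho^\star_\beta$ of that equation, convexity of $F$ gives
$$
\mathcal G(\mu)-\mathcal G(\rho^\star_\beta)\ge H(\mu|\rho^\star_\beta).
$$
In particular, the solution is unique.

The neurons are exchangeable. Jensen's inequality and superadditivity of relative entropy therefore give $\mathcal G(\rho^1_t)\le\beta\mathcal E_t$. The entropy inequality with test measure $(\rho_\beta^\star)^{\otimes n}$ gives $\Phi(\beta)\le\mathcal G(\rho^\star_\beta)+C\beta/n$, because $\psi_\theta(x)$ has variance at most $C/n$ under a product law. Combining these bounds with (3) and Theorem 1 proves the first claim. The second follows by lower semicontinuity. ∎

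### E.3 Proofs of Theorem 2 and Corollary 2

Use (13) at the time when $\beta_t=B$. By Proposition 2, both quantities in Theorem 2 are at most $(\Phi_G(B)+C(1+\beta_0))/B$.

To bound $\Phi_G(B)$, use the entropy inequality with the test measure $\bigotimes_i\mathcal N\big(w_i,\tfrac13(I+\lambda\Sigma)^{-1}\big)$. Put $T=\operatorname{tr}\big(\Sigma(I+\lambda\Sigma)^{-1}\big)$. Lemma 1(a) gives
$$
\Phi_G(B)\le BF(w)+CBT+\frac{3|w|^2}{2n}+\frac12\log\det(I+\lambda\Sigma)-\frac\lambda2T.
$$
The choice $\lambda=2CB$ proves Theorem 2.

In Corollary 2, the log-determinant is at most $\bar d\log(1+CB)$. A network $\bar w$ in dimension $\bar d$ lifts to $w_i=E^\top\bar w_i$, with the same norm and the same risk. The infimum of the risk does not depend on $d$. It thus suffices to find, for each $\epsilon>0$, one radius within which the infimum is attained up to $\epsilon$ at every width.

Choose a compactly supported law $\mu$ on $\mathbb R^{\bar d}$ whose risk is within $\epsilon/2$ of the infimum over all laws. Sampling $n$ neurons from $\mu$ adds at most $C/n$ to the expected risk. This settles all $n\ge2C/\epsilon$, and only finitely many widths remain. Now choose $B$ large in Theorem 2. ∎

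### E.4 Proof of Proposition 1

Put $z_i=u\theta_i$ and $f(z)=\frac32\tanh(z/2)-\tanh z$. Then
$$
F=1+\frac2{5n}\sum_if(z_i),
$$
and the neurons evolve independently. With $a=\tanh(z/2)$, we have $f=a\big(\frac32-\frac2{1+a^2}\big)$. This shows that:

- $f(0)=0$, $f'(0)<0$, and $f<0$ on $(0,1]$;
- $f\ge a^3-a/2\ge-1/6$ on $[0,\infty)$;
- $f(-4)<-5/12$.

The value $z=-4$ is feasible when $d\ge16$. So $F-\min F$ is at least one tenth of the fraction of neurons with $z_i\ge0$.

Under projected gradient flow, $\dot z_i$ is a nonnegative multiple of $-f'(z_i)$. A positive $z_i$ therefore stays positive. This has probability $1/2$, which proves the first claim.

Under (1), the energy of each neuron is non-increasing. Hence the set
$$
\mathcal T=\big\{z_i>0,\ \tfrac25f(z_i)+\tfrac12|r_i|^2<0\big\}
$$
is forward invariant. Initially $z_i$ is symmetric with variance $1/3$, so $\mathbb P(0<z_i\le1)\ge1/3$ by Chebyshev's inequality. This proves the second claim.

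For the third, apply (5) with $n=1$ at the time when $\beta_t=1$. Whatever the damping, the law of each neuron then has density at least $e^{-C}$ relative to $\pi_1^{0,1}$. The gap is therefore at least $e^{-C}\pi^{0,1}_1(\mathcal T)/10>0$. ∎
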